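# Sharp Wasserstein Stability for Log-Concave Gaussian Deconvolution by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-concave law can be recovered from its Gaussian convolution, but only with logarithmic stability. Schubr proved that the modulus in $W_2$ has exact order $(\log(1/\varepsilon))^{-3/2}$ around any reference with two-sided positive curvature bounds. Here $\varepsilon$ is either the output $W_1$ error or the regret of the reference Bayes estimator. We give a short proof of the full theorem. Jensen's inequality shows that the ratio of the two densities is $1+O(h^2)$ on a growing ball, where $h\asymp(\log(1/\varepsilon))^{-1/2}$. Averaging at scale $h$ supplies the third power of $h$. The matching alternatives are built from a third derivative, so their moments need no correction. Isotropy is never used, and all constants are uniform over the curvature class.

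**Keywords.** Gaussian deconvolution; log-concavity; Wasserstein distance; inverse stability; Jensen's inequality.

**2020 Mathematics Subject Classification.** 60E15, 62G07, 49Q22.

## 1 Introduction

Adding Gaussian noise to a random vector damps the fine structure of its density. Log-concavity limits how much fine structure there can be. Schubr [1, Theorem 2.1] found the exact balance between these effects: near a reference of bounded positive curvature, an observation error $\varepsilon$ permits a latent $W_2$ error of order $(\log(1/\varepsilon))^{-3/2}$, and no more.

This note proves that theorem without differentiating the unknown density, even in the sense of distributions. The same argument covers inputs with arbitrary moments and gives constants uniform in the reference. Those two extensions require a separate reduction in [1, Section 10].

The theorem is stated in Section 2, and Section 3 lists the classical inequalities we use. Sections 4–6 prove the upper bound. Section 7 proves the lower bound.

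### Relation to previous work

Logarithmic Wasserstein rates without a shape constraint are due to Nguyen [2] and Dedecker–Michel [3]. To our knowledge, [1] contains the only earlier proof of the sharp log-concave modulus.

That proof first compares the densities up to constant factors and bounds the subgradients of the unknown potential. It then estimates the Laplacian of the potential, as a measure, on cells and subcells. A singular kernel is integrated against the resulting curvature measure, with separate cases according to the dimension. Finally, a Poincaré inequality for a mixture and the Lax–Milgram theorem correct the field at infinity. We replace these steps [1, Sections 5–8] by Proposition 5.1 and one explicit intermediate density.

We retain from [1] the two scales, the positive bandlimited kernel, the reduction of regret to output $W_1$, and the use of an oscillating narrow Gaussian for the lower bound.

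The convexity devices also have precedents. Eldan and Klartag [4, Section 3] use a supporting hyperplane of a level set to deconvolve log-concave densities pointwise. Our double use of Jensen's inequality adapts a barycenter lemma found in Milman–Pajor [5]; see also [6, Lemma 2.1]. Concavity is used to pass from integrals to pointwise bounds in density estimation [7], and reflection arguments of the kind below appear in [8, Proposition 2]. Bounding a mollified remainder by weighted total variation follows [2]. The contribution here is to combine these devices into a density-ratio bound of the sharp order, from which the transport bound follows directly.

### The proof mechanism

Let $f$ be the input, $\varrho$ the reference, and $h\asymp(\log(1/\varepsilon))^{-1/2}$. The observation forces $f$ and $\varrho$ to have almost the same averages against a positive kernel $k$ of width $h$.

The function $u=\log(\varrho/f)$ becomes convex after adding a fixed quadratic. By Jensen's inequality, its local mean is essentially nonpositive under the weight $fk$ and essentially nonnegative under the weight $\varrho k$. Convexity turns these two facts into $|u|\lesssim h^2$, the size of the quadratic at scale $h$.

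Since $(f-\varrho)*k$ is negligible, the difference $f-\varrho$ cancels when it is spread over distance $h$. A perturbation of relative size $h^2$ that cancels over distance $h$ costs $h^3$ in $W_2$.

## 2 Model and main result

Fix $d\ge1$, $\sigma>0$ and $0<c\le C<\infty$. The reference is a probability density

$$\varrho=e^{-U},\qquad U\in C^2(\mathbb R^d),\qquad cI_d\le D^2U\le CI_d. \tag{1}$$

An input is any log-concave probability density $f$ on $\mathbb R^d$, taken upper semicontinuous. It may be nonsmooth and may vanish outside a convex set.

Let $\phi_\sigma$ be the density of $N(0,\sigma^2I_d)$. Let $Y=X+\sigma G$, where $X\sim f$ and $G$ is an independent standard Gaussian vector. Put

$$p_f=f*\phi_\sigma,\qquad q=\varrho*\phi_\sigma,\qquad m_f(y)=\mathbb E_f[X\mid Y=y].$$

The two observations are

$$\mathcal O_W(f)=W_1(p_f,q),\qquad \mathcal O_R(f)=\mathbb E_f|X-m_\varrho(Y)|^2-\mathbb E_f|X-m_f(Y)|^2 .$$

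**Theorem 2.1** (Sharp inverse modulus). *There are $c_*,C_*>0$ and $\varepsilon_*\in(0,1)$, depending only on $d,\sigma,c,C$, such that the following hold for every reference (1) and every $0<\varepsilon\le\varepsilon_*$.*

*(i) If $f$ is a log-concave density with $\mathcal O_W(f)\le\varepsilon$ or $\mathcal O_R(f)\le\varepsilon$, then*

$$W_2(f,\varrho)\le C_*[\log(1/\varepsilon)]^{-3/2}.$$

*(ii) There is a positive $C^2$ probability density $f$ with the same mean and covariance as $\varrho$ such that*

$$\tfrac c2I_d\le D^2(-\log f)\le\left(C+\tfrac c2\right)I_d,\qquad \mathcal O_W(f)\le\varepsilon,\qquad \mathcal O_R(f)\le\varepsilon,$$

*and $W_2(f,\varrho)\ge c_*[\log(1/\varepsilon)]^{-3/2}$.*

This contains every assertion of [1, Theorem 2.1]. If $\varrho$ is isotropic, then so is the density in (ii). Hence, for $a=W,R$,

$$c_*[\log(1/\varepsilon)]^{-3/2}\le\sup_{\substack{f\text{ isotropic log-concave}\\ \mathcal O_a(f)\le\varepsilon}}W_2(f,\varrho)\le C_*[\log(1/\varepsilon)]^{-3/2}.$$

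For a small positive observation, take $\varepsilon=\mathcal O_a(f)$ in (i). If an observation vanishes, letting $\varepsilon\downarrow0$ gives $f=\varrho$ almost everywhere. Theorem 2.1 also contains Corollary 2.2 and Lemma 10.1 of [1].

Throughout, constants and smallness thresholds depend only on $d,\sigma,c,C$. The constant $K$ may change from line to line. We write $O(h^\infty)$ for a quantity bounded by $K_Nh^N$ for every $N$. The closed ball of radius $r$ about the origin is $B_r$, and $\widehat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$.

## 3 Classical inequalities and the reference envelopes

We use four standard results. Here $\mu_0,\mu_1$ are probability densities with finite second moments.

**(A)** [9, Theorem 1]. If $\left|\int\zeta\,(\mu_1-\mu_0)\right|\le S\left(\int|\nabla\zeta|^2\mu_0\right)^{1/2}$ for all $C^1$ functions $\zeta$, then $W_2(\mu_0,\mu_1)\le2S$.

**(B)** [10, Theorem 6.15]. One has $W_2(\mu_0,\mu_1)^2\le2\int|x|^2|\mu_0-\mu_1|$.

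**(C)** Borell's moment comparison [11, Theorem 2.4.6]. If $X$ has a log-concave density, then $\mathbb E|X|^4\le K(\mathbb E|X|)^4<\infty$, with $K$ universal.

**(D)** Put $\kappa=(\sigma^2+1/c)^{-1}$. Then $D^2(-\log q)\ge\kappa I_d$ [12, Theorem 4.3]. The logarithmic Sobolev and Talagrand inequalities [13, 14] therefore give, for every smooth positive probability density $p$ with finite second moment,

$$\kappa^2W_2(p,q)^2\le J(p\mid q):=\int|\nabla\log p-\nabla\log q|^2p .$$

Differentiating under the integral gives Tweedie's formula $m_f(y)=y+\sigma^2\nabla\log p_f(y)$; see [15]. Conditioning on $Y$ shows that $\mathcal O_R(f)=\mathbb E_f|m_f(Y)-m_\varrho(Y)|^2$. With (D) and $W_1\le W_2$, we obtain

$$\mathcal O_R(f)=\sigma^4J(p_f\mid q),\qquad \mathcal O_W(f)\le K\sqrt{\mathcal O_R(f)}. \tag{2}$$

Also, since $x\mapsto e^{-ix\cdot\xi}$ is $|\xi|$-Lipschitz,

$$|\widehat\mu_0(\xi)-\widehat\mu_1(\xi)|\le|\xi|\,W_1(\mu_0,\mu_1). \tag{3}$$

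Theorem 2.1 is invariant under a common translation of $f$ and $\varrho$, so we assume that $U$ is minimal at the origin. Taylor's formula gives $\varrho(0)e^{-C|x|^2/2}\le\varrho(x)\le\varrho(0)e^{-c|x|^2/2}$. Integrating these inequalities bounds $\varrho(0)$ above and below. Thus

$$|\nabla U(x)|\le C|x|,\qquad K^{-1}e^{-C|x|^2/2}\le\varrho(x)\le Ke^{-c|x|^2/2}. \tag{4}$$

Convolving with $\phi_\sigma$ gives

$$K^{-1}e^{-|y|^2/(2(\sigma^2+1/C))}\le q(y)\le Ke^{-\kappa|y|^2/2}. \tag{5}$$

## 4 Exterior mass and a short-range kernel

Let $f$ be log-concave with $\mathcal O_W(f)\le\varepsilon$, where $\varepsilon>0$ is small. Put

$$g=f-\varrho,\qquad h=\sigma[\log(1/\varepsilon)]^{-1/2},\qquad L=\left(48\kappa^{-1}\log(1/h)\right)^{1/2}.$$

Then $\varepsilon=e^{-\sigma^2/h^2}=O(h^\infty)$. By (4), there is a constant $M$ such that, for small $h$,

$$\varrho(y)\ge h^M,\qquad \frac12\le\frac{\varrho(w)}{\varrho(y)}\le2\qquad\left(|y|\le L+2,\ |w-y|\le\sqrt h\right). \tag{6}$$

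The ratio bound holds because $|U(w)-U(y)|\le C(L+3)\sqrt h\to0$.

**Lemma 4.1** (Exterior mass). *We have $\int|x|^4(f+\varrho)\le K$ and $\int_{|x|>L}(f+\varrho)\le Kh^{12}$.*

*Proof.* Let $\Psi$ be convex and $1$-Lipschitz. Jensen's inequality gives $\Psi\le\Psi*\phi_\sigma$, so

$$\int\Psi f\le\int\Psi p_f\le\varepsilon+\int\Psi q .$$

The same bound holds for $\varrho$. Taking $\Psi(x)=|x|$ and using (5) and (C) proves the first claim.

For the second, take $\Psi(x)=(|x|-L+1)_+$. This function is at least one outside $B_L$, and (5) gives $\int\Psi q\le Ke^{-\kappa L^2/4}=Kh^{12}$. □

**Lemma 4.2** (Local averages). *There is a bounded probability density $k$ supported in $B_{\sqrt h}$ such that, with $\widetilde k(z)=|z|^2k(z)$,*

$$\int\widetilde k\le Kh^2,\qquad \sup|g*k|+\sup|g*\widetilde k|=O(h^\infty).$$

*Proof.* Fix a Schwartz probability density $k_1$ whose Fourier transform is supported in $B_1$. For example, take the normalized square of the Fourier transform of a nonzero real even smooth function supported in $B_{1/2}$.

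Put $k_h(z)=h^{-d}k_1(z/h)$, and let $k$ be the normalized restriction of $k_h$ to $B_{\sqrt h}$. The normalizing factor is at most $2$ for small $h$, so $\int\widetilde k\le Kh^2$.

Applying (3) to $p_f$ and $q$ gives

$$|\widehat g(\xi)|\le\varepsilon|\xi|e^{\sigma^2|\xi|^2/2}\le h^{-1}e^{-\sigma^2/(2h^2)}\qquad(|\xi|\le1/h).$$

Let $\ell$ be either $k_h$ or $|\cdot|^2k_h$. Its Fourier transform is supported in $B_{1/h}$ and bounded by $K$. Fourier inversion therefore gives $\sup|g*\ell|=O(h^\infty)$.

Restricting $\ell$ to $B_{\sqrt h}$ changes $g*\ell$ by at most $\|g\|_1\sup_{|z|>\sqrt h}\ell(z)$. This is $O(h^\infty)$, because $\|g\|_1\le2$ and $k_1$ decays faster than every power. □

## 5 The density ratio on a growing core

**Proposition 5.1.** *For small $h$, we have $|f-\varrho|\le Kh^2\varrho$ on $B_L$.*

*Proof.* Put $u=\log(\varrho/f)$, with $u=+\infty$ where $f=0$. A log-concave density is bounded, so $u$ is locally bounded below. It suffices to prove $|u|\le Kh^2$ on $B_L$.

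*Two local means.* Let $|y|\le L+2$. By (6) and Lemma 4.2,

$$\varrho*k(y)\ge\tfrac12\varrho(y),\qquad \varrho*\widetilde k(y)\le Kh^2\varrho(y),\qquad |g*k(y)|+|g*\widetilde k(y)|\le h^3\varrho(y).$$

In particular $f*k(y)=(1+O(h^3))\,\varrho*k(y)$. Define probability measures

$$\nu_y(dw)=\frac{f(w)k(y-w)}{f*k(y)}\,dw,\qquad \pi_y(dw)=\frac{\varrho(w)k(y-w)}{\varrho*k(y)}\,dw .$$

Their second moments about $y$ are $f*\widetilde k(y)/f*k(y)$ and $\varrho*\widetilde k(y)/\varrho*k(y)$. Hence there is a constant $A>0$ with

$$\int|w-y|^2\,d\nu_y\le A^2h^2,\qquad \int|w-y|^2\,d\pi_y\le A^2h^2. \tag{7}$$

Jensen's inequality for the exponential gives

$$\int u\,d\nu_y\le\log\int e^u\,d\nu_y\le\log\frac{\varrho*k(y)}{f*k(y)}\le h^2, \tag{8}$$

$$\int u\,d\pi_y\ge-\log\int e^{-u}\,d\pi_y=\log\frac{\varrho*k(y)}{f*k(y)}\ge-h^2. \tag{9}$$

*Upper bound for $u$.* Fix $x\in B_{L+1}$ and set

$$v(w)=u(w)+\tfrac C2|w-x|^2=-\log f(w)+\left[\tfrac C2|w-x|^2-U(w)\right].$$

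By (1), this function is convex and lower semicontinuous.

Given a unit vector $\theta$, let $y=x+2Ah\theta\in B_{L+2}$, and let $b$ be the mean of $\nu_y$. By (7) we have $|b-y|\le Ah$, so $(b-x)\cdot\theta>0$. Jensen's inequality for $v$, together with (7) and (8), gives

$$v(b)\le\int v\,d\nu_y\le h^2+\tfrac C2(3Ah)^2=:A'h^2 .$$

Thus the convex set $\{v\le A'h^2\}$ meets every open half-space whose boundary passes through $x$. By the separation theorem it contains $x$. Since $v(x)=u(x)$,

$$u\le A'h^2\quad\text{on }B_{L+1}. \tag{10}$$

*Lower bound for $u$.* Now let $x\in B_L$ and $|w-x|\le\sqrt h$, so that $2w-x\in B_{L+1}$. The convexity inequality $2v(w)\le v(x)+v(2w-x)$ reads

$$2u(w)\le u(x)+u(2w-x)+C|w-x|^2 .$$

Bound $u(2w-x)$ by (10) and integrate in $w$ against $\pi_x$. By (7) and (9),

$$u(x)\ge-(2+A'+CA^2)h^2. \qquad\square$$

## 6 An intermediate density and the upper bounds

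*Proof of Theorem 2.1(i).* First suppose that $\mathcal O_W(f)\le\varepsilon$. Write $g=g_0+g_1$ with $g_0=g\mathbf 1_{B_L}$, and put

$$\mu=\varrho+g_0-g_0*k .$$

Proposition 5.1 and (6) give

$$|g_0(x)|\le Kh^2\varrho(w)\qquad\text{whenever }|w-x|\le\sqrt h. \tag{11}$$

Hence $|\mu-\varrho|\le Kh^2\varrho$ everywhere. Since $\int\mu=1$, for small $h$ the function $\mu$ is a probability density with $\mu\le2\varrho$.

*From $\varrho$ to $\mu$.* The difference $\mu-\varrho$ has compact support. For $\zeta\in C^1(\mathbb R^d)$, inequality (11) with $w=x+tz$ gives

$$\begin{aligned}
\left|\int\zeta\,(\mu-\varrho)\right|
&=\left|\iint g_0(x)\,[\zeta(x)-\zeta(x+z)]\,k(z)\,dx\,dz\right|\\
&\le Kh^2\int_0^1\!\!\iint|\nabla\zeta(x+tz)|\,\varrho(x+tz)\,|z|\,k(z)\,dx\,dz\,dt\\
&=Kh^2\left(\int|z|\,k\right)\left(\int|\nabla\zeta|\,\varrho\right)
\le Kh^3\left(\int|\nabla\zeta|^2\varrho\right)^{1/2}.
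\end{aligned}$$

By (A), $W_2(\varrho,\mu)\le Kh^3$.

*From $\mu$ to $f$.* We have $f-\mu=g_1+g_0*k$. The last term vanishes outside $B_{L+1}$ and equals $g*k-g_1*k$. Lemmas 4.1 and 4.2 therefore give

$$\|f-\mu\|_1\le2\|g_1\|_1+\operatorname{vol}(B_{L+1})\sup|g*k|\le Kh^{12}.$$

By (B), Cauchy–Schwarz and Lemma 4.1,

$$W_2(\mu,f)^2\le2\|f-\mu\|_1^{1/2}\left(\int|x|^4(f+2\varrho)\right)^{1/2}\le Kh^6 .$$

The triangle inequality yields $W_2(f,\varrho)\le Kh^3=K\sigma^3[\log(1/\varepsilon)]^{-3/2}$.

If instead $\mathcal O_R(f)\le\varepsilon$, then (2) gives $\mathcal O_W(f)\le\varepsilon^{1/4}$ for small $\varepsilon$. The bound just proved applies with its constant multiplied by $8$. □

## 7 A matching family of third derivatives

*Proof of Theorem 2.1(ii).* Put $\tau^2=1/(2C)$, so that $\phi_\tau$ is proportional to $e^{-C|x|^2}$. For $T\ge1$ and a small constant $\delta>0$, define

$$s_T(x)=T^{-5}\,\partial_1^3\big[\phi_\tau(x)\cos(Tx_1)\big],\qquad f_T=\varrho+\delta s_T .$$

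Three integrations by parts show that $s_T$ is orthogonal to all polynomials of degree at most two. So $f_T$ has the mass, mean and covariance of $\varrho$.

*Positivity and curvature.* For $j=0,1,2$, the product rule and (4) give

$$|D^js_T|\le K(1+|x|)^5e^{-C|x|^2},\qquad |D^je^U|\le K(1+|x|)^2e^{C|x|^2/2},$$

uniformly in $T\ge1$. Hence $r_T=s_Te^U$ is $C^2$, and $r_T,\nabla r_T,D^2r_T$ are bounded by $K$.

Fix $\delta$, independently of $T$, so small that $|\delta r_T|\le1/2$ and

$$|D^2\log(1+\delta r_T)|\le2\delta K+4\delta^2K^2\le c/2 .$$

Then $f_T=\varrho(1+\delta r_T)\ge\varrho/2$, and $-\log f_T$ satisfies the required Hessian bounds.

*Separation.* Let $e_1$ be the first coordinate vector. Since $\widehat\phi_\tau>0$,

$$|\widehat s_T(Te_1)|=\frac{1+\widehat\phi_\tau(2Te_1)}{2T^2}\ge\frac1{2T^2}.$$

By (3),

$$W_2(f_T,\varrho)\ge W_1(f_T,\varrho)\ge\frac{\delta}{2T^3}. \tag{12}$$

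*Small observations.* Put $\omega^2=\tau^2+\sigma^2$, $\beta=\tau^2/\omega^2$ and $\lambda=\beta\sigma^2/2$. As a function of $x$, the product $\phi_\tau(x)\phi_\sigma(y-x)$ is $\phi_\omega(y)$ times the density of $N(\beta y,\beta\sigma^2I_d)$. Since convolution commutes with $\partial_1^3$, the output difference $\eta=p_{f_T}-q$ is

$$\eta(y)=\delta T^{-5}e^{-\lambda T^2}\,\partial_1^3\big[\phi_\omega(y)\cos(\beta Ty_1)\big].$$

Because $\omega^2<\sigma^2+1/C$, the lower bound in (5) gives

$$|\eta|+|\nabla\eta|\le Ke^{-\lambda T^2}(1+|y|)^4\phi_\omega\le Ke^{-\lambda T^2}q .$$

We also have $p_{f_T}\ge q/2$. Tweedie's formula reads $\nabla\log q(Y)=-\sigma^{-1}\mathbb E_\varrho[G\mid Y]$, so $\int|\nabla\log q|^2q\le d/\sigma^2$. Therefore

$$J(p_{f_T}\mid q)=\int\frac{|\nabla\eta-\eta\nabla\log q|^2}{p_{f_T}}\le Ke^{-2\lambda T^2}\int\left(1+|\nabla\log q|^2\right)q\le Ke^{-2\lambda T^2}.$$

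By (2), both observations of $f_T$ are at most $Ke^{-\lambda T^2}$.

Choose $T^2=2\lambda^{-1}\log(1/\varepsilon)$. For small $\varepsilon$ we have $T\ge1$, and both observations are at most $K\varepsilon^2\le\varepsilon$. Inequality (12) gives the lower bound with $c_*=\frac\delta2(\lambda/2)^{3/2}$. □

**AI assistance.** This note, including its proofs, was prepared by an AI system (Claude).
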